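# Batched Coarse Ranking from Pairwise Comparisons: Nearly Tight Bounds for Every Boundary Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairwise comparisons are needed to split $n$ items into ordered clusters of prescribed sizes in $R$ rounds. Nearly tight bounds were known for a few size patterns: top-$k$, sorted top-$k$ and sorting. We determine the answer up to polylogarithmic factors for every sequence of cluster sizes, every $R\ge2$ and every noise level. It is $\tilde\Theta(\Phi_R/\gamma^2)$, where $\gamma$ is the bias of a comparison and $\Phi_R$ is the cost of an optimal search tree on the cluster boundaries, computable in polynomial time. For noiseless comparisons and fixed $R$, one additional round removes all logarithmic factors. In particular, for fixed $R\ge3$, forming $k$ equal clusters takes $\tilde\Theta(n\min\{k^{1/(R-1)},n^{1/R}\})$ noiseless comparisons. With four rounds, merely reordering the cluster sizes can change the complexity by a polynomial factor, which cannot happen for fully adaptive algorithms.

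## 1 Introduction

We study *coarse ranking* from pairwise comparisons. There are $n$ items in an unknown order, with rank $1$ the best. We are given a boundary vector $\mathbf m=(m_0,\dots,m_k)$, where $k\ge2$ and $0=m_0<\dots<m_k=n$. For each $j$ we must output the set of items whose ranks lie in $(m_{j-1},m_j]$. A comparison of two items reports their true order with probability $1/2+\gamma$, independently of all other comparisons, and may be repeated. The bias $\gamma\in(0,1/2]$ is known, and $\gamma=1/2$ is the noiseless case.

The problem includes top-$k$ selection, sorted top-$k$ and sorting. Assigning letter grades on a curve from peer comparisons is a typical instance that is none of these three. In such applications feedback is slow, so we work in the *batched* model: there are $R$ rounds, and the comparisons of a round may depend only on the answers from earlier rounds.

Karpov and Zhang [11] introduced batched coarse ranking for multi-armed bandits, with ranking from comparisons as a motivation. Their lower bounds are for $\mathbf m=(0,1,n)$, and they asked for matching bounds for general $\mathbf m$. We answer the comparison version of this question. It cannot be answered through their reduction to bandits by Borda scores. In our model consecutive Borda scores differ by $2\gamma/(n-1)$, so the resulting bandit instance has complexity $\Omega(kn^2/\gamma^2)$. The true cost is polynomially smaller, and it depends on the arrangement of the boundaries at many scales.

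**Our Contributions.** Let $T_R(\mathbf m,\gamma)$ be the least $T$ such that some randomized $R$-round algorithm makes at most $T$ comparisons and, on every order, is correct with probability at least $0.99$. Throughout, $R\ge2$, $[n]=\{1,\dots,n\}$, and logarithms have base $2$. Hidden constants are absolute unless we write $O_R$, $\Omega_R$ or $\Theta_R$. A tilde hides powers of $\log n$.

Let $M=\{m_1,\dots,m_{k-1}\}$ be the set of *boundaries*. An *interval* is a set of consecutive positive integers, which we allow to run past $n$. It *covers* the boundary $m$ if it contains both $m$ and $m+1$.

**Definition 1** (Plan). *An $R$-round plan is a rooted forest with at most $R-1$ levels, the roots being at level $1$. Its nodes are intervals, each covering at least one boundary, such that*

1. *the roots have a common length $b\le n$ and together cover every boundary;*
2. *the children of an internal node $D$ are subintervals of $D$ and together cover every boundary that $D$ covers.*

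**Definition 2** (Plan Complexity). *The cost of a plan $P$ is*
$$\mathrm{cost}(P)\triangleq\frac{n^2}{b}+\sum_{C\text{ not a root}}|\mathrm{parent}(C)|+\sum_{C\text{ a leaf}}|C|^2 .$$
*We write $\Phi_R(\mathbf m)$ for the minimum cost of an $R$-round plan.*

The three terms describe three kinds of rounds. The first round knows nothing about the items, and uses about $n/b$ random pivots. A middle round isolates $C$ by comparing the items of its parent with two well-placed pivots. The last round compares all pairs in each leaf.

Always $\Phi_R\ge n$. The next proposition, proved in Appendix B.1, helps to evaluate $\Phi_R$. For real $s\ge1$, let $N(s)$ be the least number of real segments of length $s$ whose union contains $M$. Let $\kappa(s)$ be the largest number of boundaries in one such segment. For a positive function $f$, put
$$U_R(f)\triangleq\inf_{n\ge s_1\ge\dots\ge s_{R-1}\ge1}\Big\{\frac{n^2}{s_1}+\sum_{j=2}^{R-1}s_{j-1}f(s_j)+s_{R-1}^2f(s_{R-1})\Big\}.$$

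**Proposition 1.** *An optimal plan can be computed in time polynomial in $n$ and $R$. Moreover, $U_R(|M|/\kappa)/R\le\Phi_R(\mathbf m)\le O(U_R(N))$.*

Our results are the following.

1. For every $\mathbf m$, $R$ and $\gamma$,
$$\Omega\Big(\frac{\Phi_R(\mathbf m)}{R^3\gamma^2}+\frac n{\gamma^2}\Big)\ \le\ T_R(\mathbf m,\gamma)\ \le\ O\Big(\frac{\Phi_R(\mathbf m)\log^6n}{\gamma^2}\Big)$$
(Sections 2–4). When $R\ge\log n$, repeated halving gives $\Phi_R=O(n\log n)$. Hence $T_R(\mathbf m,\gamma)=\tilde\Theta(\Phi_R(\mathbf m)/\gamma^2)$ uniformly in all parameters.

2. Without noise, $R$ rounds require $\Omega_R(\Phi_R(\mathbf m))$ comparisons, and $O_R(\Phi_R(\mathbf m))$ comparisons suffice in $R+1$ rounds. For two rounds, $T_2(\mathbf m,1/2)=\Theta(\Phi_2(\mathbf m))$.

3. For fixed $R\ge3$ and given $k$, equal clusters are the hardest case up to logarithmic factors, with $\Phi_R=\Theta_R(n\min\{k^{1/(R-1)},n^{1/R}\})$. We also give two orderings of the same cluster sizes whose four-round noiseless complexities are $\tilde\Theta(n^{1.1})$ and $\tilde\Theta(n^{1.15})$ (Section 5).

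The same bounds, with the same proofs, hold for *multiple selection*, where one outputs only the item of rank $m$ for each $m\in M$.

**Related Work.** Comparisons in rounds were introduced by Valiant [14], and our noise model is that of Feige et al. [8]. For fixed $R$, randomized noiseless sorting takes $\Theta(n^{1+1/R})$ comparisons [2, 3]. Bollobás and Brightwell [4] select an item of any given rank with $O(n)$ comparisons in four rounds.

The closest works are [5] and [6]. Braverman, Mao and Weinberg [6] handle one boundary in three rounds with $O(n\log^8n)$ comparisons. Braverman, Mao and Peres [5] show that sorted top-$k$ takes $\Theta(n\sqrt k+n^{4/3})$ comparisons in two rounds, and $\tilde\Theta(n+n^{2/R}k^{1-1/R})$ for fixed $R\ge3$. Up to logarithmic factors, all these bounds are values of $\Phi_R$. For noisy top-$k$, the papers [1, 6] give bounds whose logarithmic factors are sharper than ours.

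We use two ideas from [6]. The first is to estimate ranks in one round from nested random samples, which [5] also does. Both papers apply it in the first round. General boundaries require accurate pivots in every middle round, so we build the estimates for an interval in the same round in which that interval is being isolated. The second idea is that an item cannot be placed until it has about $1/\gamma^2$ comparisons with items between itself and the boundary. Our lower bound uses this to extract an entire plan from an arbitrary algorithm.

Fully adaptive noiseless multiple selection takes $\Theta(n+\sum_jc_j\log(n/c_j))$ comparisons, where $c_j=m_j-m_{j-1}$ [7, 10]. It has also been studied in message-passing models [13], where comparisons within a round may be adaptive. Fully adaptive coarse ranking by Borda scores or arm means is treated in [9, 12].

**Notations.** Table 1 lists the main symbols.

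| Symbol | Meaning |
|---|---|
| $n,\ R,\ \gamma$ | number of items, number of rounds, bias |
| $\mathbf m,\ M$ | boundary vector, set of boundaries |
| $T_R(\mathbf m,\gamma)$ | optimal number of comparisons |
| $\Phi_R(\mathbf m)$ | plan complexity; see Definition 2 |
| $\Lambda$ | $64\log n$ |
| $\eta(s)$ | $\Lambda^{5/2}\sqrt s$ |

Table 1: Main symbols

## 2 The Noiseless Case

Call a non-root node $C$ *short* if $|C|<\eta(|\mathrm{parent}(C)|)$, and call a plan *gentle* if it has no short node. Our algorithm, `LRank`, executes a gentle plan. In such a plan every internal node and every non-root node has length at least $\Lambda^5$, because $\eta(s)\le s$ forces $s\ge\Lambda^5$.

A *block* is a set of items with consecutive ranks. It is *located* if the algorithm knows its members and knows which items are ranked above it. For each node $D$, the algorithm locates a block $B_D$ containing all items with ranks in $D$.

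To choose pivots in $B_D$ without spending an extra round, it must already have rank estimates there. Give each item $x$ an independent uniform label $\omega_x\in[0,1]$, and let $X_p=\{x:\omega_x\le p\}$. For an integer $s\in[\Lambda^3,n]$, put
$$p_i=2^{-i}\Lambda^{-2},\qquad q_i=2^i\Lambda/s .$$
Let $t$ be the largest integer with $q_t\le p_t$, that is, with $4^t\le s/\Lambda^3$. Then $0\le t\le\Lambda/128$. The *ladder of scale $s$* on a set $K$ compares every item of $K\cap X_{q_i}$ with every item of $K\cap X_{p_i}$, for $i=0,\dots,t$.

Claim 5 below turns a ladder of scale $|D|$ into rank estimates $\hat r_D(x)$ for $x\in B_D\cap X_{p_0}$, with error at most
$$\epsilon_D(x)\triangleq2\Lambda^2|D|\,\omega_x+\eta(|D|)/5 .$$
Items with small labels take part in many comparisons. Their ranks are also known more accurately, so few of them need to enter the next ladder.

---

**Algorithm 1:** `LRank`$(P)$

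**Input:** a gentle $R$-round plan $P$ with root length $b$

**Output:** the $k$ clusters

1. Draw the labels. Independently, make each item an *anchor* with probability $1/b$.
2. In round $1$, compare every anchor with every item. If some root is internal, also run the ladder of scale $b$ on all items.
3. For each root $D$, let $B_D$ be the items strictly between the nearest anchor above $D$ and the nearest anchor below $D$. If an anchor is missing, extend $B_D$ to that end of the order. If $D$ is internal, compute $\hat r_D$.
4. In round $r=2,\dots,R$, treat all nodes $D$ of level $r-1$ in parallel. If $D$ is a leaf, compare all pairs in $B_D$. Otherwise, for each child $C=[u,v]$, put $c=|C|$ and $C^+=[u-3c,v+3c]$, and do the following.
   - (a) If $B_D$ contains rank $u-2c$, choose an upper pivot in $B_D\cap X_{\Lambda/c}$ with estimate in $[u-9c/4,\,u-3c/4]$.
   - (b) If $B_D$ contains rank $v+2c$, choose a lower pivot in $B_D\cap X_{\Lambda/c}$ with estimate in $[v+3c/4,\,v+9c/4]$.
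   - (c) Compare the chosen pivots with all of $B_D$.
   - (d) If $C$ is internal, run the ladder of scale $c$ on
   $$K_C=\{x\in B_D\cap X_{p_0}:\ \mathrm{dist}(\hat r_D(x),C^+)\le\epsilon_D(x)\}.$$
   - (e) After the round, let $B_C$ be the items of $B_D$ strictly between the pivots. If a pivot was not chosen, extend $B_C$ to that end of $B_D$. If $C$ is internal, compute $\hat r_C$.
5. For each $m\in M$, read off the top $m$ items from the sorted block of a leaf covering $m$. Return the resulting clusters.

---

The guarantee for the noiseless case is as follows.

**Theorem 2.** *For every $\mathbf m$ and $R\ge2$,*
$$T_R(\mathbf m,\tfrac12)=O(\Phi_R(\mathbf m)\log^5n)\qquad\text{and}\qquad T_{R+1}(\mathbf m,\tfrac12)=O_R(\Phi_R(\mathbf m)).$$
*In addition, $T_2(\mathbf m,\frac12)=O(\Phi_2(\mathbf m))$.*

We may assume that $n$ exceeds a large constant, since otherwise we compare all pairs. The main step is the next lemma.

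**Lemma 3.** *Let $P$ be a gentle $R$-round plan. With probability at least $0.995$, `LRank`$(P)$ returns the correct clusters using $R$ rounds and $O(\mathrm{cost}(P))$ comparisons.*

*Proof.* We identify an interval of ranks with the items occupying it. Let $\mathcal E$ be the event that both of the following hold.

- For every interval $J\subseteq[n]$ and every $p\le1$ of the form $2^{-i}\Lambda^{-2}$ or $2^i\Lambda/s$, with integers $0\le i\le\log n$ and $s\in[n]$,
$$\big|\,|X_p\cap J|-p|J|\,\big|<\sqrt{\Lambda\max\{p|J|,\Lambda\}}.\tag{1}$$
- Every interval of more than $\Lambda b/4$ ranks contains an anchor.

**Claim 4.** $\Pr[\mathcal E]\ge1-1/n$.

The proof is in Appendix B.2. Assume $\mathcal E$ from now on. By (1),
$$p|J|\ge\Lambda\ \Longrightarrow\ X_p\cap J\ne\emptyset,\qquad\text{and always}\quad|X_p\cap J|\le2\max\{p|J|,\Lambda\}.\tag{2}$$

**Claim 5.** *Let $B$ be a located block with $|B|\le\Lambda s$. Suppose the ladder of scale $s$ has been run on a superset of $B\cap X_{p_0}$. Then the rank of each $x\in B\cap X_{p_0}$ can be estimated with error at most $2\Lambda^2s\,\omega_x+\eta(s)/5$.*

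*Proof of Claim 5.* Let $\rho$ be the rank of $x$, and let $j\le t$ be the largest index with $\omega_x\le p_j$. Let $z_{-1}$ be the known number of items above $B$. For $0\le i\le j$, let $z_i$ be the largest rank at most $\rho$ held by an item of $B\cap X_{q_i}$, and let $z_i=z_{-1}$ if there is none. Then $z_{-1}\le z_0\le\dots\le z_j\le\rho$.

Since $q_j\le p_j$, the items of $B\cap X_{q_j}$ have been compared with one another and with $x$. So we know which items define $z_0,\dots,z_j$. Those defining $z_{i-1}$ and $z_i$ belong to $X_{q_i}$, and have been compared with all of $B\cap X_{p_i}$. Hence we can compute
$$\hat r(x)=z_{-1}+\sum_{i=0}^j\frac{|X_{p_i}\cap(z_{i-1},z_i]|}{p_i}.$$

By (1), the $i$-th summand differs from $z_i-z_{i-1}$ by at most
$$\max\Big\{\sqrt{\Lambda(z_i-z_{i-1})/p_i},\ \Lambda/p_i\Big\}.$$
Here $\Lambda/p_i=2^i\Lambda^3\le\sqrt{\Lambda^3s}$. For $i=0$ we have $z_0-z_{-1}\le\Lambda s$, so the error is at most $\Lambda^2\sqrt s$. The interval $(z_i,\rho]$ avoids $X_{q_i}$, so (2) gives $\rho-z_i<s/2^i$. Thus $z_i-z_{i-1}<2s/2^i$ for $i\ge1$, and the error of that summand is at most $\sqrt{2\Lambda^3s}$.

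It remains to bound $\rho-z_j<s/2^j$. If $j<t$, then $\omega_x>p_{j+1}$, so $s/2^j<2\Lambda^2s\,\omega_x$. If $j=t$, then $s/2^j<2\sqrt{\Lambda^3s}$. The claim follows, because $\Lambda\ge64$ and $t\le\Lambda/128$ give
$$\Lambda^2\sqrt s+t\sqrt{2\Lambda^3s}+2\sqrt{\Lambda^3s}\le\eta(s)/5.\qquad\square$$

We prove correctness by induction on the level. The hypothesis is that, after round $r$, every node $D$ of level $r$ satisfies:

1. $B_D$ is located and contains $D\cap[n]$;
2. $|B_D|\le\Lambda|D|$ if $D$ is a root, and $|B_D|\le7|D|$ otherwise;
3. if $D$ is internal, $\hat r_D(x)$ has error at most $\epsilon_D(x)$ for all $x\in B_D\cap X_{p_0}$.

For roots this follows from the second part of $\mathcal E$ and Claim 5. Now let $C=[u,v]$ be a child of $D$, and put $s=|D|$ and $c=|C|$. Gentleness says $c^2\ge\Lambda^5s$. Also $c\ge\Lambda^5$, so $X_{\Lambda/c}\subseteq X_{p_0}$. For $x\in B_D\cap X_{\Lambda/c}$,
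$$\epsilon_D(x)\le2\Lambda^3s/c+c/5\le c/4 .$$

Suppose $B_D$ contains rank $u-2c$. By (2), the interval $[u-2c,u-c-1]$ contains an item of $X_{\Lambda/c}$, and this item is eligible in Step 4(a). Every eligible item has rank in $[u-5c/2,u-c/2]$. The lower pivot is symmetric.

Whether or not each pivot is chosen, $B_C$ is therefore located and $C\cap[n]\subseteq B_C\subseteq C^+$. In particular $|B_C|\le7c$. If $C$ is internal, Item 3 for $D$ gives $K_C\supseteq B_C\cap X_{p_0}$, so Claim 5 gives Item 3 for $C$. This completes the induction. Every boundary is covered by a leaf, whose block is located and then sorted, so the output is correct.

We next count comparisons.

**Claim 6.** *The ladder in Step 4(d) makes $O(|D|)$ comparisons.*

*Proof of Claim 6.* Keep the notation $s=|D|$ and $c=|C|$. An item $x\in K_C$ has rank within $2\epsilon_D(x)$ of $C^+$. Hence $K_C\cap X_p$ lies in an interval of length at most $8(c+\Lambda^2sp)$. Every rate $p$ in the ladder is at least $\Lambda/c$, so (2) gives
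$$|K_C\cap X_p|\le16p\,(c+\Lambda^2sp).$$
We have $p_iq_i=1/(\Lambda c)$ and $\Lambda^2q_i\le\Lambda^2p_i\le1$. So the number of comparisons for index $i$ is at most
$$\frac{256}{\Lambda c}\Big(c^2+2sc+\frac{\Lambda^3s^2}{c}\Big)\le256\Big(\frac{3s}{\Lambda}+\frac{\Lambda^2s^2}{c^2}\Big)=O\Big(\frac s\Lambda\Big),$$
where we used $c\le s$ and $c^2\ge\Lambda^5s$. There are at most $\Lambda$ indices. $\square$

By (2), the ladder of round $1$ costs at most $\sum_i4p_iq_in^2=O(n^2/b)$. On $\mathcal E$, the total number of comparisons is thus at most
$$O(\mathrm{cost}(P))+n\cdot\#\{\text{anchors}\}+\sum_{D\text{ internal root}}2|B_D|\cdot\#\{\text{children of }D\}+\sum_{D\text{ leaf root}}|B_D|^2 .$$
Take the unconditional expectation of this expression. The expected number of anchors is $n/b$. For a root, $|B_D|$ is stochastically dominated by $b$ plus two geometric variables of mean $b$, so $\mathbb E|B_D|=O(b)$ and $\mathbb E|B_D|^2=O(b^2)$. The expectation is therefore $O(\mathrm{cost}(P))$. Markov's inequality and Claim 4 finish the proof. $\square$

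*Proof of Theorem 2.* We stop `LRank` if a step is impossible or would exceed the bound of Lemma 3. It then suffices to turn an optimal plan into a gentle one. A two-round plan has only roots and is already gentle, which gives the last assertion.

In general, consider each short node $C$ with no short ancestor. Let $s$ be the length of its parent. Note that $C$ contributes $s$ to the cost.

*With $R$ rounds.* If $s<\Lambda^5$, turn the parent into a leaf, which adds at most $s^2\le\Lambda^5s$. Otherwise delete the descendants of $C$ and enlarge $C$, inside its parent, to length $\lceil\eta(s)\rceil$. This adds at most $4\Lambda^5s$. The new plan is gentle and costs $O(\Lambda^5\Phi_R)$.

*With $R+1$ rounds.* Proposition 1 gives $n^2/b\le\Phi_R\le\Phi_2=O(n^{3/2})$, so $b=\Omega(\sqrt n)$. No ancestor of $C$ is short, so $s\ge b^{2^{-R}}\ge\Lambda^{25}$ once $n$ is large in terms of $R$. For smaller $n$ we compare all pairs.

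Delete the descendants of $C$ and enlarge it to length $c_1=\lceil\eta(s)\rceil$. Cover its boundaries by $O(c_1/c_2)$ leaf children of length $c_2=\lceil\eta(c_1)\rceil$. The added cost is
$$O\Big(\frac{c_1}{c_2}(c_1+c_2^2)\Big)=O(c_1c_2)=O(\Lambda^{25/4}s^{3/4})=O(s).$$
We obtain a gentle $(R+1)$-round plan of cost $O(\Phi_R)$. $\square$

## 3 The Noisy Case

Noise is handled by the standard method of repeating comparisons. Section 4 shows that no method can improve on this by more than a polylogarithmic factor, however small $\gamma$ is.

**Theorem 7.** *For every $\mathbf m$, $R\ge2$ and $\gamma$,*
$$T_R(\mathbf m,\gamma)=O\Big(\frac{\Phi_R(\mathbf m)\log^6n}{\gamma^2}\Big)\qquad\text{and}\qquad T_{R+1}(\mathbf m,\gamma)=O_R\Big(\frac{\Phi_R(\mathbf m)\log n}{\gamma^2}\Big).$$
*These bounds also hold if each pair has its own unknown probability, at least $1/2+\gamma$, of being reported correctly.*

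*Proof.* The first time `LRank` asks for a pair, compare that pair $O(\gamma^{-2}\log n)$ times in the same round and keep the majority answer. By Hoeffding's inequality (Lemma 16) and a union bound over the pairs, all kept answers are correct with probability at least $0.995$. Now apply Lemma 3 to the plans built in the proof of Theorem 2. $\square$

## 4 Lower Bounds

We now show that every algorithm, however it chooses its comparisons, must pay for a plan.

**Theorem 8.** *For every $\mathbf m$, $R\ge2$ and $\gamma\in(0,1/2]$,*
$$T_R(\mathbf m,\gamma)=\Omega\Big(\frac{\Phi_R(\mathbf m)}{R^3\gamma^2}+\frac n{\gamma^2}\Big).$$

The idea is to fix the order of all items but one. The algorithm then performs an $R$-round search for the position of the remaining item. We measure the typical resolution of this search at each boundary after each round, and assemble these resolutions into a plan.

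*Proof.* Take an algorithm with budget $T$. Fix its coins so that it errs with probability at most $0.01$ on a uniformly random order. The comparisons asked in rounds $1,\dots,j+1$ are then determined by the transcript of the first $j$ rounds. Put
$$h=\Big\lceil\frac1{100\gamma^2}\Big\rceil .$$
We show that $T\ge nh/4$ and construct a plan of cost $O(R^3T/h)$. The following change of measure is proved in Appendix B.3.

**Lemma 9.** *Let $\pi,\pi'$ be two orders. Let $E$ be a set of transcripts of the first $j$ rounds, each containing at most $2(h-1)$ comparisons of pairs on which $\pi$ and $\pi'$ disagree. Then $\Pr_{\pi'}[E]\ge\Pr_\pi[E]^2/2$.*

By Jensen's inequality, the same bound holds after averaging over a random triple $(\pi,\pi',E)$.

**Moving one item.** Choose an item $x$ and an order $\sigma$ of the other $n-1$ items uniformly at random. Let $\Pr_u$ be the joint law of $x$, $\sigma$ and the transcript when $x$ is inserted at rank $u$. Under each $\Pr_u$ the full order is uniform, so the error probability is at most $0.01$.

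For an interval $J=[u,v]\subseteq[n]$, let $a_j(J)$ count the comparisons in rounds $1,\dots,j$ between $x$ and the items $\sigma_u,\dots,\sigma_{v-1}$. These are the items that $x$ passes in moving from rank $u$ to rank $v$. Call $J$ *$j$-light* if $a_j(J)<h$.

Let $L_j(u)\ge1$ be the greatest length of a $j$-light interval containing $u$. It is a function of $x$, $\sigma$ and the first $j-1$ rounds, and is defined whatever the true rank of $x$ is.

Suppose an event $E$ is determined by $x$, $\sigma$ and the first $j$ rounds, and that on $E$ the interval between $u$ and $v$ is $j$-light. Then Lemma 9 gives
$$\Pr\nolimits_v[E]\ge\Pr\nolimits_u[E]^2/2.\tag{3}$$
Also, each comparison involves two ranks, so
$$\sum_{v=1}^n\mathbb E_v\big[a_R([n])\big]\le2T.\tag{4}$$

**Claim 10.** $T\ge nh/4$.

*Proof of Claim 10.* Otherwise, by (4) and Markov's inequality, there is a rank $v$ such that $[n]$ is $R$-light with $\Pr_v$-probability at least $1/2$. Let $E$ be the event that $[n]$ is $R$-light and the output is the correct one for $x$ at rank $v$. Then $\Pr_v[E]\ge0.49$.

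Take $u=m_1+1$ if $v\le m_1$, and $u=m_1$ otherwise. Under $\Pr_u$, the event $E$ implies an error. But (3) gives $\Pr_u[E]>0.1$, a contradiction. $\square$

**The resolution at a boundary.** Put $\beta_1=\lceil n^2h/(32T)\rceil$. By Claim 10, $\beta_1\le\lceil n/8\rceil\le n-1$. The comparisons of round $1$ are fixed in advance, and each pair $\{x,\sigma_i\}$ is uniform. So a fixed interval $J\subseteq[n]$ of length $\beta_1$ satisfies
$$\mathbb E_u[a_1(J)]\le(\beta_1-1)\,T\big/\tbinom n2\le h/8 .$$
Choosing $J$ to contain $u$ and applying Markov's inequality, we get
$$\Pr\nolimits_u[L_1(u)<\beta_1]\le1/8.\tag{5}$$

Now run the algorithm on a uniform order. Let $\ell_j(u)$ be the value of $L_j(u)$ when $x$ is taken to be the item of rank $u$. The sequence $(\ell_j(u))_j$ has the law of $(L_j(u))_j$ under $\Pr_u$.

Fix $m\in M$. Let $z\in\{m,m+1\}$ be the random rank with the smaller value of $\ell_{R-1}$, taking $z=m$ in a tie. Put
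$$\alpha_j=\frac14+\frac{j-1}{4R}.$$
Set $\beta_1(m)=\beta_1$. For $2\le j\le R-1$, let $\beta_j(m)$ be the least integer with $\Pr[\ell_j(z)\le\beta_j(m)]\ge\alpha_j$. By minimality, and by (5) when $j=1$,
$$\Pr[\ell_j(z)<\beta_j(m)]\le\alpha_j\le1/2\qquad(1\le j\le R-1).\tag{6}$$

The next claim will pay for the middle rounds.

**Claim 11.** *For $m\in M$ and $2\le j\le R-1$ there is a rank $u_j(m)\in\{m,m+1\}$ with*
$$\sum_{v=1}^n\Pr\nolimits_v\big[L_j(u_j(m))\le\beta_j(m)\big]\ge\frac{\beta_{j-1}(m)}{1024R^2}.$$

*Proof of Claim 11.* With probability at least $\alpha_j-\alpha_{j-1}=1/(4R)$, both $\ell_{j-1}(z)\ge\beta_{j-1}(m)$ and $\ell_j(z)\le\beta_j(m)$ hold. The first inequality yields a $(j-1)$-light interval of length $\lceil\beta_{j-1}(m)/2\rceil$ with $z$ as an endpoint.

There are two choices for $z$ and two for the direction of this interval. Hence there are a fixed $u\in\{m,m+1\}$ and a fixed interval $J\ni u$ of this length such that
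$$\Pr\nolimits_u\big[J\text{ is }(j-1)\text{-light and }L_j(u)\le\beta_j(m)\big]\ge\frac1{16R}.$$
This event is determined by $x$, $\sigma$ and the first $j-1$ rounds. By (3), it has $\Pr_v$-probability at least $1/(512R^2)$ for every $v\in J$. Sum over $v\in J$. $\square$

**Moving two items.** To pay for the last round, choose distinct items $x,y$ and an order $\tau$ of the other $n-2$ items uniformly at random. For $0\le i,i'\le n-2$, let $\Pr_{i,i'}$ be the law when exactly $i$ items of $\tau$ are above $x$ and exactly $i'$ are above $y$. If $i=i'$, we put $x$ above $y$.

Let $W$ be the total number of comparisons between $x$ and $y$. Each law makes the full order uniform, and distinct pairs $(i,i')$ give distinct ordered pairs of ranks. Therefore
$$\sum_{i,i'}\mathbb E_{i,i'}[W]\le2T.\tag{7}$$

**Claim 12.** *For each $m\in M$ there are sets $A,A'\subseteq\{0,\dots,n-2\}$ of consecutive integers, each containing $m-1$ and having at least $\beta_{R-1}(m)/4$ elements, such that $\Pr_{i,i'}[W\ge h]\ge1/288$ for all $(i,i')\in A\times A'$.*

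*Proof of Claim 12.* Work under $\Pr_{m-1,m-1}$, where $x$ and $y$ have ranks $m$ and $m+1$. Exchanging them keeps the order uniform and changes the correct output. By Lemma 9, the event that $W<h$ and the output is correct has probability at most $\sqrt{0.02}$. Hence $\Pr[W<h]\le0.16$.

Write $\beta=\beta_{R-1}(m)$ and $w=\lceil\beta/2\rceil$. By (6) and the choice of $z$, with probability at least $1/3$ we have
$$W\ge h,\qquad\ell_{R-1}(m)\ge\beta,\qquad\ell_{R-1}(m+1)\ge\beta .$$
In that case each of $x,y$ has a direction in which the next $w-1$ items exist and have fewer than $h$ comparisons with it, in total, during the first $R-1$ rounds. Fix the two directions so that this happens together with $W\ge h$ with probability at least $1/12$. Call this event $E$. It is determined by $x,y,\tau$ and the first $R-1$ rounds.

Let $A$ consist of the values $i$ that $x$ can reach by passing only its $w-1$ designated items. Define $A'$ likewise for $y$. At most one designated item of each is outside $\tau$, so $|A|,|A'|\ge\max\{1,w-1\}\ge\beta/4$.

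Now move the two items to $(i,i')\in A\times A'$. Every reversed pair consists of $x$ or $y$ and one of its designated items. This includes the pair $\{x,y\}$: it is reversed only if $i>m-1$ or $i'<m-1$, and then one of the two is designated for the other. So on $E$ the first $R-1$ rounds contain at most $2(h-1)$ comparisons of reversed pairs. Lemma 9 gives $\Pr_{i,i'}[E]\ge1/288$. $\square$

**Building the plan.** The roots are those intervals $[(i-1)\beta_1+1,\ i\beta_1+1]$, $i\ge1$, that cover a boundary. Their length is $b=\beta_1+1\le n$, and
$$n^2/b\le32T/h.\tag{8}$$

For $j=2,\dots,R-1$ we split each node $D$ of level $j-1$. Let $S$ be the set of boundaries it covers, all initially unmarked.

1. While $S$ has an unmarked boundary, choose an unmarked $c$ with the least $\beta_j(c)$. Call $c$ a *center*, and mark all boundaries of $S$ in its *range* $[c-\beta_j(c),c+\beta_j(c)]$.
2. Cut the sorted list $S$ at both ends of every range.
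3. For each nonempty piece $S'$, make $[\min S',\max S'+1]$ a child of $D$.

This defines an $R$-round plan. At each level, the nodes cover disjoint runs of consecutive members of $M$. Every integer lies in at most two nodes of a level, and all nodes lie in $[2n]$.

Every node $C$ of level $j$ satisfies
$$|C|\le4\beta_j(m)\quad\text{for every boundary }m\text{ that it covers}.\tag{9}$$
For roots this is clear. For $j\ge2$, the members of a piece lie in exactly the same ranges, so they were first marked by the same center $c$. The greedy rule gives $\beta_j(c)\le\beta_j(m)$, and $|C|\le2\beta_j(c)+2$.

**The cost of a middle level.** Fix $2\le j\le R-1$. Call a center *proper* if its range does not contain all of its set $S$. Only proper centers create cuts, so a node with $g$ proper centers has at most $1+2g$ children. By (9),
$$\sum_{C\text{ of level }j}|\mathrm{parent}(C)|\le4n+8\sum_{c\text{ proper}}\beta_{j-1}(c).\tag{10}$$

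Say that an interval $J$ *captures* a proper center $c$ if $u_j(c)\in J$ and $|J|\le\beta_j(c)$. We check that $J$ captures at most two proper centers. Any two captured centers are at distance at most $|J|$. They cannot come from the same set $S$, since the earlier one would have marked the later one. If $c<c'<c''$ came from three different sets, the set of $c'$ would lie between $c$ and $c''$. It would then lie in the range of $c'$, and $c'$ would not be proper.

For any $x$, $\sigma$ and transcript, split $[n]$ greedily from the left into maximal $j$-light intervals. Every part $[u,v]$ except the last has $a_j([u,v+1])\ge h$, and these counts involve disjoint sets of comparisons. So there are at most $1+a_R([n])/h$ parts.

If a proper center $c$ has $L_j(u_j(c))\le\beta_j(c)$, then the part containing $u_j(c)$ captures it. Hence
$$\#\{c\text{ proper}:L_j(u_j(c))\le\beta_j(c)\}\le2+2a_R([n])/h .$$
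Take expectations under $\Pr_v$ and sum over $v$. Claim 11, (4) and Claim 10 give
$$\sum_{c\text{ proper}}\frac{\beta_{j-1}(c)}{1024R^2}\le2n+\frac{4T}h\le\frac{12T}h .$$
By (10), level $j$ costs $O(R^2T/h)$.

**The cost of the leaves.** For each leaf $D$, choose a boundary $m$ that it covers. By (9) and Claim 12, there is a square box of pairs $(i,i')$, with $\lceil|D|/16\rceil$ values on each side and containing $(m-1,m-1)$, on which $\mathbb E_{i,i'}[W]\ge h/288$.

Go through the leaves by decreasing length, and keep a leaf if its box is disjoint from all boxes kept so far. By (7),
$$\sum_{D\text{ kept}}|D|^2=O(T/h).$$

Charge each discarded leaf $D'$ to an earlier kept leaf $D$ whose box it meets. Then $|D'|\le|D|$, and the two chosen boundaries differ by at most $|D|/8$. So $D'$ lies within distance $2|D|$ of the boundary chosen for $D$. Every integer lies in at most two leaves, so the leaves charged to $D$ have total length at most $10|D|$. Their squared lengths therefore sum to at most $10|D|^2$. All leaves together cost $O(T/h)$.

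Adding (8), the middle levels and the leaves gives $\Phi_R(\mathbf m)=O(R^3T/h)$. Together with Claim 10 and $h\ge1/(100\gamma^2)$, this proves the theorem. $\square$

## 5 Examples

We now evaluate $\Phi_R$. By Theorems 7 and 8, each formula gives $\gamma^2T_R(\mathbf m,\gamma)$ up to polylogarithmic factors.

**Two and Three Rounds.** Here the covering numbers of $M$ determine the answer.

**Corollary 13.** *For every $\mathbf m$,*
$$\Phi_2=\Theta\Big(\inf_{1\le s\le n}\Big\{\frac{n^2}s+s^2N(s)\Big\}\Big),\qquad\Phi_3=\Theta\Big(\inf_{1\le s\le n}\Big\{\frac{n^2}s+sN(\sqrt s)\Big\}\Big).$$

*Proof.* The upper bounds follow from Proposition 1, with $s_2=\sqrt{s_1}$ for $R=3$. A two-round plan has at least $N(b)$ leaves of length $b$, which gives the first lower bound.

In a three-round plan, a leaf $C$ contributes $b+|C|^2$, or $b^2$ if it is a root. Either quantity is at least $\frac b2(1+|C|/\sqrt b)$. At most $1+|C|/\sqrt b$ segments of length $\sqrt b$ are needed to contain $C$. So the leaves contribute at least $bN(\sqrt b)/2$. $\square$

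**The Easiest and Hardest Boundaries.**

**Corollary 14.** *For $R\ge3$ and every $\mathbf m$ with $k$ clusters,*
$$\Omega_R\big(n+n^{2/R}k^{1-1/R}\big)\le\Phi_R(\mathbf m)\le O_R\big(n\min\{k^{1/(R-1)},n^{1/R}\}\big).$$
*The lower bound is attained by $\mathbf m=(0,1,\dots,k-1,n)$. The upper bound is attained by equal clusters, $m_i=\lfloor in/k\rfloor$.*

*Proof.* We use Proposition 1 throughout. Always $|M|/\kappa(s)=\Omega(k/s)$. For $f(s)=k/s$, the $R$ terms defining $U_R(f)$ have product $n^2k^{R-1}$. With $\Phi_R\ge n$, this gives the lower bound.

For $\mathbf m=(0,1,\dots,k-1,n)$ we have $N(s)\le1+k/s$. Put $Q=n+n^{2/R}k^{1-1/R}$ and $s_j=\max\{1,n^2k^{j-1}/Q^j\}$. Then $s_{j-1}/s_j\le Q/k$ and $s_{R-1}\le\min\{k,Q/k\}$, so every term is $O(Q)$. This case recovers the exponent of [5].

For the upper bound let $f(s)=\min\{k,n/s\}$, so that $N=O(f)$ for every $\mathbf m$. The choice $s_j=n^{1-j/R}$ makes every term of $U_R(f)$ at most $n^{1+1/R}$. The choice $s_j=nk^{-j/(R-1)}$ for $j\le R-2$, with $s_{R-1}=1$, makes every term at most $nk^{1/(R-1)}$.

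For equal clusters, $|M|/\kappa=\Omega(f)$. Suppose every term is at most $dn$. Then $d\ge1$ and $s_1\ge n/d$. For $j\ge2$, if $s_j\ge n/k$ then $s_j\ge s_{j-1}/d$.

If some $j\ge2$ has $s_j<n/k$, take the first. Then $dn\ge s_{j-1}k\ge nk/d^{j-1}$, so $k\le d^{R-1}$. Otherwise the last term equals $ns_{R-1}\ge n^2/d^{R-1}$, so $n\le d^R$. $\square$

Thus forming $n^{1-1/R}$ equal clusters is already as hard as sorting, up to logarithmic factors.

**The Order of the Clusters Matters.**

**Corollary 15.** *For infinitely many $n$ there are vectors $\mathbf m,\mathbf m'$ with the same multiset of cluster sizes such that $\Phi_4(\mathbf m)=\Theta(n^{11/10})$ and $\Phi_4(\mathbf m')=\Theta(n^{23/20})$.*

*Proof.* Let $n=g^{10}$ for an integer $g\ge2$. Use $g^8$ singleton clusters and $g^3$ large clusters of size $g^7-g^5$.

In $\mathbf m$, all singletons come first. By a *cell of scale $s$* we mean an interval $[(i-1)s+1,is+1]$ that covers a boundary. Take roots of scale $g^9$. For the boundaries up to $g^8$, use scales $g^6$ and $g^3$ at levels $2$ and $3$. For the other boundaries, use scales $g^8$ and $1$. Each part of the cost is $O(g^{11})$, and Corollary 14 gives the matching lower bound.

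In $\mathbf m'$, put $g^5$ singletons before each large cluster. Both $N$ and $|M|/\kappa$ are then $\Theta(f)$, where
$$f(s)=\min\{g^{10}/s,\ \max\{g^3,g^8/s\}\}.$$
The scales $(g^{8.5},g^7,g^{3.5})$ make all four terms of $U_4(f)$ equal to $g^{11.5}$.

Suppose that some scales make all four terms smaller. The first term gives $s_1>g^{8.5}$. The second gives $f(s_2)<g^3$, so $s_2>g^7$. The third gives $f(s_3)<g^{4.5}$. Since $sf(s)\ge g^8$ for all $s$, we get $s_3>g^{3.5}$ and $s_3^2f(s_3)>g^{11.5}$, a contradiction. $\square$

## 6 Conclusion

We have shown that one search-tree quantity governs batched coarse ranking from comparisons, for all boundary vectors, numbers of rounds and noise levels. The exact logarithmic factors for general $\mathbf m$ remain open. Some such factor is necessary under noise: the median requires $\Omega(n\log n)$ comparisons at a constant noise level [6], although its plan complexity is $\Theta(n)$ for $R\ge3$. It would also be interesting to find the analogous characterization when the bias depends on the distance between the items, as in the Bradley–Terry model.

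# Appendix

## A Probability Tools

**Lemma 16** (Bernstein and Hoeffding Inequalities). *Let $Y$ be a sum of $d$ independent $\{0,1\}$-valued variables, and let $\mu=\mathbb E[Y]$. For every $a>0$,*
$$\Pr[|Y-\mu|\ge a]\le2\exp\Big(-\frac{a^2}{2\mu+2a/3}\Big)\qquad\text{and}\qquad\Pr[Y\le\mu-a]\le\exp\Big(-\frac{2a^2}d\Big).$$

## B Missing Proofs

### B.1 Proof of Proposition 1

For an interval $D\subseteq[2n]$ that covers a boundary, put $V_1(D)=|D|^2$ and
$$V_{r+1}(D)=\min\Big\{|D|^2,\ \min_{\mathcal C}\sum_{C\in\mathcal C}\big(|D|+V_r(C)\big)\Big\}.$$
Here $\mathcal C$ ranges over the families of children allowed by Definition 1. Then $\Phi_R$ is the minimum of $n^2/b+\sum_DV_{R-1}(D)$ over $b$ and over covers of $M$ by intervals $D$ of length $b$. Each inner minimization asks for a cheapest cover of points on a line by weighted intervals. A left-to-right dynamic program solves it in polynomial time.

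For the upper bound, fix $s_1,\dots,s_{R-1}$. Let $s_j'$ be the largest power of two not exceeding $\max\{1,s_j/2\}$. At level $j$, use the intervals $[(i-1)s_j'+1,\ is_j'+1]$ that cover a boundary. These grids are nested. Level $j$ has $O(N(s_j))$ nodes of length $\Theta(s_j)$, which gives the bound.

For the lower bound, let $f=|M|/\kappa$ and take any plan. Assign each boundary to a root-to-leaf path whose nodes all cover it. A node $C$ lies on at most $\kappa(|C|)$ of these paths. Share the cost of each node equally among its paths, and share $n^2/b$ equally among all paths. A path with lengths $s_1\ge\dots\ge s_r$ receives at least
$$\frac1{|M|}\Big(\frac{n^2}{s_1}+\sum_{j=2}^rs_{j-1}f(s_j)+s_r^2f(s_r)\Big).$$
Extend the sequence to $R-1$ terms by repeating $s_r$. This increases the expression by a factor of at most $R$, so each path receives at least $U_R(f)/(R|M|)$. Sum over the $|M|$ paths. $\square$

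### B.2 Proof of Claim 4

Fix $J$ and $p$, and put $\mu'=\max\{p|J|,\Lambda\}$. Apply Bernstein's inequality with $a=\sqrt{\Lambda\mu'}\le\mu'$. It shows that (1) fails with probability at most $2e^{-3\Lambda/8}$. For large $n$ there are at most $n^4$ pairs $(J,p)$.

The condition on anchors fails with probability at most $n(1-1/b)^{\Lambda b/4}\le ne^{-\Lambda/4}$. Since $\Lambda=64\log n$, the total failure probability is at most $1/n$. $\square$

### B.3 Proof of Lemma 9

Call a comparison *disputed* if $\pi$ and $\pi'$ disagree on its pair. If $h=1$, the transcripts in $E$ contain no disputed comparison, so $\Pr_\pi[E]=\Pr_{\pi'}[E]$.

Otherwise $\gamma<1/10$. Reveal the answers of the first $j$ rounds one at a time. Let $Z$ be the likelihood ratio of $\pi$ to $\pi'$, and let $d$ be the number of disputed comparisons. An undisputed comparison leaves $Z$ unchanged. Under $\pi'$, a disputed one multiplies $Z^2$ by a factor with conditional mean
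$$\frac{(1/2+\gamma)^2}{1/2-\gamma}+\frac{(1/2-\gamma)^2}{1/2+\gamma}=1+\chi,\qquad\chi=\frac{16\gamma^2}{1-4\gamma^2}\le17\gamma^2 .$$
Hence $\mathbb E_{\pi'}[Z^2(1+\chi)^{-d}]=1$. On $E$ we have $d\le2(h-1)<1/(50\gamma^2)$, so $(1+\chi)^d\le e^{0.34}<2$. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_\pi[E]^2=\big(\mathbb E_{\pi'}[Z\mathbf 1_E]\big)^2\le\mathbb E_{\pi'}[Z^2\mathbf 1_E]\cdot\Pr\nolimits_{\pi'}[E]\le2\Pr\nolimits_{\pi'}[E].\qquad\square$$
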